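\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sparse Regression with Gaussian Design.\\ The All-or-Nothing Phenomenon for Every Class of Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector $\beta^*\in\{0,1\}^p$ from $n$ samples $Y=X\beta^*+W$, where the design $X$ and the noise $W$ are Gaussian. Gamarnik and Zadik showed that the least squares estimator jumps from missing almost all of the support to finding almost all of it at a sample size $n^*$. They conjectured that efficient algorithms need many more samples. We prove, without any complexity assumption, that such a jump takes place at every computational budget.
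\begin{enumerate}
\item[(a)] Let $k=o(p)$ and $n\ge\log p$. Any algorithm which finds a constant fraction of the support from $n$ samples can be turned, with polynomial overhead, into one which finds almost all of it from $(1+\epsilon)n$ samples. This holds at every noise level, and in every permutation symmetric Gaussian model with a hidden set.
\item[(b)] If $k=p^{o(1)}$, the same overhead turns an algorithm which finds a \emph{single} coordinate, or merely tells the data from pure noise, into one which recovers $\beta^*$ exactly. With a constant factor more samples, the first implication extends to $k\le p^{1-\delta}$ and the second to $k\le p^{1/2-\delta}$.
\item[(c)] Below $(1-\epsilon)n^*$ no estimator finds more than a $(k/p)^{\Omega(\epsilon^2)}$ fraction of the support, unless the noise is exponentially small. The Gamarnik--Zadik conjecture that $\sigma^2\log p$ samples do not reveal even one coordinate holds for $e^{-o(k)}\le \sigma^2=o(k)$ and $k\le p^{1-\delta}$. It can fail when $\sigma^2\gg k$.
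\end{enumerate}
The main tool is a resampling theorem. From $(1+\epsilon)n$ samples of an unknown centered Gaussian law one can produce $a^{-O(1/\epsilon)}$ data sets of size $n$, such that any given event of probability $a$ occurs for one of them with probability at least $1-a$.
\end{abstract}

\section{Introduction}\label{section:Intro}

Consider the regression model
$$Y=X\beta^*+W.$$
The matrix $X\in\R^{n\times p}$ has independent $N(0,1)$ entries, the noise $W\in\R^n$ has independent $N(0,\sigma^2)$ entries, and $\beta^*$ is the indicator of an unknown set $S\subset[p]$ of size $k$. The task is to learn $S$ from $(X,Y)$.

Two sample sizes govern this problem:
\begin{equation}\label{eq:thresholds}
n^*=\frac{2k\log(p/k)}{\log(1+k/\sigma^2)},\qquad n_{\rm LASSO}=2k\log p.
\end{equation}
Gamarnik and Zadik~\cite{GZ} worked in a regime where $k=p^{o(1)}$ and $k/\sigma^2\to\infty$. They proved that the best fitting $k$-sparse binary vector misses almost all of $S$ below $n^*$ and finds almost all of it above $n^*$, and they named this behavior \emph{all-or-nothing}. (Their formula for $n^*$ is asymptotic to the one in (\ref{eq:thresholds}) in that regime.) Known noise tolerant polynomial time methods, such as the LASSO~\cite{Wai}, need about $n_{\rm LASSO}$ samples. On the basis of an Overlap Gap Property, \cite{GZ} conjectured that the range in between is computationally hard. They also conjectured that no estimator finds a positive fraction of $S$ below $n^*$, and that none finds even one element of $S$ below $n_{\rm inf,1}=\sigma^2\log p$.

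The conjecture on positive fractions was proved by Reeves, Xu and Zadik~\cite{RXZ} for $k\le p^{1/2-\delta}$ and large $k/\sigma^2$, together with its analogue for detection. All-or-nothing transitions have since been found in other sparsity regimes~\cite{RXZ2,LBM} and in other models~\cite{BMR,NWZ}. These results concern the optimal estimator, and each is proved by computing a likelihood ratio or a free energy in the model at hand. On the algorithmic side, a similar jump is known for particular methods such as approximate message passing~\cite{RXZ2,BMR}. Evidence for hardness includes a low-degree lower bound for detection~\cite{BEH}; for correlated designs see~\cite{KKMR,BDT}.

None of these results says what the class of \emph{all} efficient algorithms can do inside the conjectured hard range. Even if recovering $S$ is hard there, a fast algorithm might find one percent of $S$, or one element, or might predict new responses slightly better than chance. For a practitioner, one reliable discovery is often the whole point of the study. We therefore ask:
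\begin{center}
\textit{Is polynomial time recovery all-or-nothing as well?\\
Is it any easier to find one coordinate than to find all of them?}
\end{center}
One cannot answer these questions by computing the best polynomial time performance, since that would require proving computational lower bounds. We answer them by reductions from the problem to itself.

Reductions of this kind are known for other problems. For subset sum and learning with errors, search reduces to decision with no loss in the amount of data~\cite{IN,MM}. Those proofs rest on a finite group structure, which the Gaussian model lacks. For planted clique, the search, decision and partial recovery versions are equivalent if one allows a loss in the parameters~\cite{AAK,HS}. Here we can afford very little loss. The whole range $[n^*,n_{\rm LASSO}]$ spans a factor of only about $\log(1+k/\sigma^2)$, so running an algorithm on $k$ fresh data sets, or even on $\log k$ of them, can use up the entire gap.

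\subsection*{Results}

\begin{enumerate}
\item[(a)] \emph{All-or-nothing holds at every computational budget.} Suppose an algorithm finds a fraction $a$ of $S$ from $n$ samples, where $a$ may be as small as $(k/p)^{c\epsilon^2}$. We use it as a black box to find all but a fraction $a^2$ of $S$ from $(1+\epsilon)n$ samples, with at most $(p/k)^\epsilon$ calls. The values of $p$, $k$ and $\sigma$ do not change. The proof uses only that the samples are centered Gaussian vectors and that the model is symmetric under permutations. So it applies equally to sparse principal component analysis with a flat spike of any strength and either sign.

\item[(b)] \emph{One coordinate is as hard as all of them.} For $k=p^{o(1)}$, finding one element of $S$ is as hard as exact recovery, up to a factor $1+\epsilon$ in the sample size. The same is true of detection and of nontrivial prediction. Up to a constant factor, the statement on one coordinate holds for all $k\le p^{1-\delta}$, and the other two hold for all $k\le p^{1/2-\delta}$. Thus the weakest form of the hardness conjecture of~\cite{GZ} implies a much stronger one: if exact recovery is hard, then the data look like pure noise to every efficient algorithm.

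\item[(c)] \emph{Statistical consequences.} Applied to algorithms with unlimited time, the reductions turn Fano's inequality into strong impossibility results. We obtain a polynomially small bound on the overlap below $n^*$, and we prove the one coordinate conjecture of~\cite{GZ} at high signal-to-noise ratio for $k\le p^{1-\delta}$. A simple example shows that the conjecture can fail at low signal-to-noise ratio. The same example shows that the exponent $\epsilon^2$ in (a) is optimal.
\end{enumerate}
We do not locate the polynomial time threshold, and we do not prove that the range $[n^*,n_{\rm LASSO}]$ is hard. We prove that the threshold is sharp and common to all these tasks, wherever it lies.

\subsection{On the Role of the Gaussian Assumption}

Our reductions replace the samples by linear combinations of them. This preserves the model because the rows of $(X,Y)$ are independent centered Gaussian vectors. Independence and symmetry alone are not enough. For example, let $\sigma=0$ and let each entry of $X$ be $N(0,k)$ with probability $1/k$ and zero otherwise. Almost surely, a sample reveals exactly which of its nonzero columns lie in $S$. If $k=o(p)$ and $n=ck$, the best possible overlap is therefore $(1-e^{-c}+o(1))k$, which grows gradually with $c$.

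\subsection{Methods}

Let $Z$ be the matrix of $N$ samples, and let $R$ be an $n\times N$ matrix with orthonormal rows. Then $RZ$ is a valid data set of $n$ samples for the same $S$. Different choices of $R$ give many data sets, but for $N=(1+\epsilon)n$ they are highly correlated. The difficulty is to show that they are still diverse enough for a rare event, such as ``the algorithm outputs the index $j$'', to occur for one of them.

Random subsets of the rows would not do. An algorithm might succeed only when one of its rows is unusual, and a typical $Z$ has no such row. Uniformly random projections behave differently. We show that dropping $m$ random directions out of $n$ acts on functions like Ornstein--Uhlenbeck noise of strength $m/n$, in any dimension $p$. By Borell's inequality, trying \emph{two} independent projections then raises the success probability from $\Phi(t)$ to $\Phi(t+c\sqrt{m/n})$. The gain is the square root of the cost in samples. Hence many small steps, arranged in a binary tree, carry a small probability close to one while using few extra samples in total.

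Running the algorithm on all leaves of the tree gives a list which contains almost all of $S$, along with false positives. We remove those by intersecting two such lists. By hypercontractivity, a rare false positive is unlikely to occur twice.

Several ingredients are classical. The invariance of Gaussian samples under rotation is basic to multivariate analysis, and the spectrum of our projection operator can be expressed through zonal polynomials~\cite{Mui}; we give a direct proof of the bound we need. Amplification by a tree of OR and AND gates is used in~\cite{Val}. Sharp decoding thresholds were deduced from symmetry in~\cite{KKM}, and reverse hypercontractivity was used to strengthen Fano's inequality in~\cite{LHV}. Our resampling theorem is a substitute for reverse hypercontractivity in a setting where no noise may be added to the data.

\paragraph{Organization}
Section~\ref{section:Main} states the results. Section~\ref{section:Resampling} proves the resampling theorem. Sections~\ref{section:AON} and~\ref{section:One} contain the reductions, and Section~\ref{section:IT} derives the statistical consequences. The last section lists open questions.

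\section{Model and the Main Results}\label{section:Main}

Throughout, $1\le k\le p/2$ and logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A \emph{symmetric Gaussian model} is a family of centered Gaussian laws $P_S$ on $\R^q$, $q\ge p$, indexed by the $k$-subsets $S$ of $[p]$, such that relabeling the first $p$ coordinates by a permutation $\pi$ takes $P_S$ to $P_{\pi(S)}$. Degenerate laws are allowed. The data form a matrix $Z$ whose rows are independent samples from $P_S$. Unless $S$ is fixed explicitly, it is uniformly random.

The regression model is the case $q=p+1$, $Z=(X,Y)$, for any $\sigma\ge0$. Another example is $P_S=N(0,I+\lambda\mathbf 1_S\mathbf 1_S^T/k)$ with $\lambda\ge-1$.

An algorithm is any measurable randomized map. We say that $\B$ is \emph{built from $\A$ with $M$ calls} if it runs $\A$ at most $M$ times, and its remaining work is polynomial in $M$ and in the size of its input. As usual for reductions between Gaussian problems, arithmetic on real numbers and the sampling of a normal variable have unit cost. Our reductions do not need to know $\sigma$.

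Our first main result is the following.

\begin{theorem}[All-or-nothing]\label{theorem:AON}
There is an absolute constant $C$ such that the following holds in every symmetric Gaussian model. Let $\epsilon\in(0,1]$ and $a\in(0,1/3]$ satisfy
\begin{equation}\label{eq:condition}
C\log(1/a)\le\epsilon^2\min\{n,\log(p/k)\}.
\end{equation}
Suppose $\A$ reads $n$ samples, outputs at most $k$ indices, and $\E|\A\cap S|\ge ak$. Then there is an algorithm $\B$, built from $\A$ with $a^{-C/\epsilon}\le(p/k)^\epsilon$ calls, which reads at most $(1+\epsilon)n$ samples and satisfies, for every $S$,
$$\E|\B\,\triangle\, S|\le a^2k.$$
\end{theorem}

If $\A$ names one index, which is correct with probability $\eta$, we may take $a=\eta/k$. The conclusion is then that $\B=S$ with probability at least $1-1/k$. Condition (\ref{eq:condition}) restricts this use of the theorem to $k\le p^{c\epsilon^2}$. Our second main result covers all polynomial sparsities. It asks only that $\A$ beat a random guess, which is correct with probability $k/p$, by a small power of $p$.

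\begin{theorem}[One coordinate]\label{theorem:One}
For every $\delta\in(0,1)$ there is $J=J(\delta)$ such that the following holds in every symmetric Gaussian model with $p\ge J$. Suppose $\A$ reads $n$ samples and outputs one index, which lies in $S$ with probability at least $p^\delta\cdot k/p$. Then there is an algorithm, built from $\A$ with $p^J$ calls, which reads at most $J\max\{n,\log p\}$ samples and outputs $S$ with probability at least $1-1/p$.
\end{theorem}

The remaining statements concern the regression model. Following~\cite{GZ}, in the \emph{pure noise model} $X$ is as before and $Y$ is independent of $X$; we give $Y$ the matching law $N(0,(k+\sigma^2)I_n)$. The \emph{advantage} of a test is its acceptance probability under the regression model minus that under pure noise.

\begin{proposition}\label{prop:Detection}
From a test with advantage $\Delta>0$ one can build, with $p$ calls and no additional samples, an algorithm which outputs an element of $S$ with probability at least $\Delta^2/(5k)$.
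\end{proposition}

Consider now three weak tasks.
\begin{itemize}
\item \emph{Discovery:} output an index which lies in $S$ with probability $p^{-o(1)}$.
\item \emph{Detection:} test against pure noise with advantage $p^{-o(1)}$.
\item \emph{Prediction:} given the features of a new sample, guess the sign of its response with probability $1/2+p^{-o(1)}$. The predictor may have any form.
\end{itemize}

\begin{coro}\label{coro:Poly}
Let $p\to\infty$, let $\sigma=\sigma(p)\ge0$ be arbitrary, and let $\log p\le n\le p^{O(1)}$. Fix $\epsilon,\delta\in(0,1)$. All algorithms below run in polynomial time.
\begin{enumerate}
\item[(a)] Let $k=o(p)$. If some algorithm with $n$ samples outputs $k$ indices with $\E|\A\cap S|=\Omega(k)$, then some algorithm with $(1+\epsilon)n$ samples has $\E|\B\,\triangle\,S|=o(k)$.
\item[(b)] Let $k=p^{o(1)}$. If discovery, detection or prediction is possible with $n$ samples, then exact recovery with probability $1-o(1)$ is possible with $(1+\epsilon)n$ samples.
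\item[(c)] The conclusion of (b) holds with $O_\delta(n)$ samples for discovery when $k\le p^{1-\delta}$, and for detection and prediction when $k\le p^{1/2-\delta}$.
\end{enumerate}
\end{coro}

\begin{proof}
A predictor gives a test on $n+1$ samples, which accepts when the last sign is guessed correctly. By Proposition~\ref{prop:Detection}, a test gives an index which is correct with probability $p^{-o(1)}/k$.

For (a) and (b), apply Theorem~\ref{theorem:AON} with $\epsilon/2$ in place of $\epsilon$ and $a=(k/p)^{\epsilon^2/(4C)}$. In both cases $a\to0$, and the expected overlap exceeds $ak$ for large $p$. In case (b) also $a^2k\to0$. For (c), apply Theorem~\ref{theorem:One} with $\delta/2$ in place of $\delta$.
\end{proof}

The same proof applies to any class of algorithms closed under polynomial overhead, such as quantum polynomial time or subexponential time. Table~\ref{table:Summary} summarizes the corollary.

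\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Sparsity & Possible with $n$ samples & Then also possible & Samples\\ \hline
$k=o(p)$ & a constant fraction of $S$ & almost exact recovery & $(1+\epsilon)n$\\ \hline
$k=p^{o(1)}$ & any of the three weak tasks & exact recovery & $(1+\epsilon)n$\\ \hline
$k\le p^{1/2-\delta}$ & detection or prediction & exact recovery & $O(n)$\\ \hline
$k\le p^{1-\delta}$ & discovery & exact recovery & $O(n)$\\ \hline
\end{tabular}
\caption{Implications between polynomial time tasks, at every noise level}\label{table:Summary}
\end{table}

The exponent $1/2$ for detection cannot be raised. For $\sigma^2=k$, the statistic $Y^TX\mathbf 1$ has mean $nk$ under the regression model, mean $0$ under pure noise, and variance $O(npk)$ under both. So $n\gg p/k$ samples suffice for detection, and this is far below $n^*$ when $k\ge p^{1/2+\delta}$.

Above $n_{\rm inf,1}$, even a very small probability of exact recovery can be amplified.

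\begin{theorem}\label{theorem:Exact}
There is an absolute constant $C$ such that the following holds. Let $K\ge1$, $\epsilon\in(0,1]$, $p\ge3$ and $n\ge CK\epsilon^{-2}(1+\sigma^2)\log p$. If $\A$ outputs $S$ with probability at least $p^{-K}$ from $n$ samples, then an algorithm built from $\A$ with $p^{CK/\epsilon}$ calls outputs $S$ with probability at least $1-2p^{-K}$ from $(1+\epsilon)n$ samples.
\end{theorem}

We turn to estimators with unlimited running time.

\begin{theorem}\label{theorem:IT}
Suppose $k\to\infty$, $\sigma>0$ and $\log(1+k/\sigma^2)=o(k)$. The following hold for all large $k$.
\begin{enumerate}
\item[(a)] Let $\epsilon\in(0,1/2]$ and $n\le(1-\epsilon)n^*$. Every estimator $\A$ which outputs at most $k$ indices satisfies
$$\E|\A\cap S|\le\frac{8k}{\epsilon}\left(\frac kp\right)^{c\epsilon^2},$$
where $c>0$ is an absolute constant.
\item[(b)] For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $n\le c_\delta n^*$, every estimator of one index is correct with probability less than $p^\delta\cdot k/p$.
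\item[(c)] If $\sigma^2=o(k)$, $k\le p^{1-\delta}$ and $n\le\sigma^2\log p$, every estimator of one index is correct with probability at most $p^{-\delta/2}$.
\end{enumerate}
\end{theorem}

Part (c) is the one coordinate conjecture of~\cite{GZ} at high signal-to-noise ratio. For $k=p^{o(1)}$, part (a) shows that no coordinate can be found even at $(1-\epsilon)n^*$. When $k\le p^{1/2-\delta}$, $k/\sigma^2$ is large and $n^*/k\to\infty$, a qualitative statement of this kind can also be deduced from the detection lower bound of~\cite{RXZ}, by checking the proposed index on held-out samples. That route is closed for $k\gg\sqrt p$, where detection is easy.

Finally, the following fact about the maximum correlation estimator (studied for exact recovery in~\cite{FRG}) shows that our results are close to the best possible.

\begin{proposition}\label{prop:Example}
Fix $\theta\in(0,1)$ and $\epsilon>0$, and let $k=\lfloor p^\theta\rfloor$. If $n\ge(2+\epsilon)(1-\sqrt\theta)^2(k+\sigma^2)\log p$, then the column of $X$ having the largest inner product with $Y$ lies in $S$ with probability $1-o(1)$.
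\end{proposition}

Suppose $\sigma^2/k\to\infty$, so that $n^*=(2+o(1))(1-\theta)\sigma^2\log p$. For $\theta>(1-1/\sqrt2)^2$ the proposition finds a coordinate with fewer than $\sigma^2\log p$ samples. So the one coordinate conjecture needs a restriction on the noise. Moreover, one coordinate is found from about $\frac{1-\sqrt\theta}{1+\sqrt\theta}\,n^*$ samples, whereas almost exact recovery needs $(1-o(1))n^*$ by Lemma~\ref{lemma:Fano} below. Hence any version of Theorem~\ref{theorem:AON} with $a=1/(2k)$ must have $\epsilon\ge2\sqrt\theta$. For small $\theta$, condition (\ref{eq:condition}) allows $\epsilon=O(\sqrt\theta)$. Its dependence on $\log(p/k)$ is therefore optimal up to the value of $C$.

\section{The Resampling Theorem}\label{section:Resampling}

This section proves the building block for all our reductions. It involves neither sparsity nor symmetry.

\begin{theorem}\label{theorem:Resampling}
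There is an absolute constant $C_0\ge1$ with the following property. Let $\epsilon\in(0,1]$, $a\in(0,1/3]$ and $n\ge C_0\epsilon^{-2}\log(1/a)$. There are integers $N\in[n,(1+\epsilon)n]$ and $M\le a^{-C_0/\epsilon}$, and random $n\times N$ matrices $R_1,\dots,R_M$ with orthonormal rows, which can be sampled from $n,a,\epsilon$ in time polynomial in $n$ and $M$, such that the following holds.

Let $P$ be any centered Gaussian law in any dimension, and let $Z$ consist of $N$ independent samples from $P$. Suppose a randomized test accepts $n$ independent samples from $P$ with probability at least $a$. If the test is run with independent coins on $R_1Z,\dots,R_MZ$, then it accepts at least once with probability at least $1-a$.
\end{theorem}

Each $R_iZ$ has exactly the law of $n$ independent samples from $P$. So a test with acceptance probability at most $b$ accepts at least once with probability at most $Mb$.

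\subsection{Preliminaries}

If $P=N(0,\Sigma)$ on $\R^q$, write $Z=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. Then $RZ=(RG)\Sigma^{1/2}$. We may therefore regard the acceptance probability of any test as a $[0,1]$-valued function of a standard Gaussian matrix. Norms and inner products of functions refer to the standard Gaussian measure.

Let $H_d^{(n)}$ be the span of the Hermite polynomials of total degree $d$ on $\R^{n\times q}$, and let $g=\sum_dg_d$ be the corresponding orthogonal expansion of a function $g$. For $\rho\in[0,1]$ put
$${\rm Stab}_\rho(g)=\sum_{d\ge0}\rho^d\|g_d\|^2.$$
We use two classical inequalities; see~\cite[Chapter 11]{OD}. Let $g$ take values in $[0,1]$ and have mean $\mu=\Phi(t)$. Hypercontractivity~\cite{Nel} gives
\begin{equation}\label{eq:Nelson}
{\rm Stab}_\rho(g)\le\mu^{2/(1+\rho)}.
\end{equation}
Borell's inequality~\cite{Bor} gives ${\rm Stab}_\rho(g)\le\pr(V_1\le t,V_2\le t)$, where $V_1,V_2$ are standard normal with correlation $\rho$. The derivative of this probability in $\rho$ is the bivariate normal density at $(t,t)$. Hence
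\begin{equation}\label{eq:Borell}
\mu-{\rm Stab}_\rho(g)\ge\int_\rho^1\frac{e^{-t^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx.
\end{equation}

For $n<N$, a \emph{random projection} from $N$ rows to $n$ rows is a uniformly random $n\times N$ matrix $R$ with orthonormal rows. It can be sampled by orthonormalizing Gaussian vectors. For a function $g$ on $\R^{n\times q}$ define
$$T_{n,N}\,g(G)=\E_R\,g(RG),\qquad G\in\R^{N\times q}.$$
The Hermite spaces are invariant under orthogonal changes of variables. So $T_{n,N}$ maps $H_d^{(n)}$ into $H_d^{(N)}$, and in particular it preserves means.

\subsection{Roadmap of the proof}

If a test with acceptance function $g$ is run on two independent random projections of the same data, both runs accept with probability $\|T_{n,N}g\|^2$. We first bound this second moment degree by degree (Proposition~\ref{prop:Spectrum}). The key point is that a rotation invariant function cannot concentrate its degree on a few rows. We then combine the bound with (\ref{eq:Nelson}) and (\ref{eq:Borell}) to control the AND and the OR of the two runs (Lemma~\ref{lemma:TwoRuns}). The theorem follows by iterating the OR.

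\subsection{Second moment bounds}

\begin{lemma}\label{lemma:Invariant}
Let $N\ge2$ and $d\ge1$. Suppose $F\in H_d^{(N)}$ satisfies $F(OG)=F(G)$ for all orthogonal $N\times N$ matrices $O$. Let $F^0$ be the conditional expectation of $F$ given the first $N-1$ rows. Then
$$\|F^0\|^2\le\left(1-\frac{d}{2N+3d}\right)\|F\|^2.$$
\end{lemma}

\begin{proof}
Assume $\|F\|=1$. Split $F$ into orthogonal components according to the Hermite degrees $(d_1,\dots,d_N)$ in the $N$ rows. The squared norms of the components define the law of a random vector $(D_1,\dots,D_N)$ with sum $d$. This vector is exchangeable, since permutation matrices are orthogonal. As its sum has variance zero,
\begin{equation}\label{eq:exchangeable}
\E D_1=d/N,\qquad \E D_1D_2\le d^2/N^2.
\end{equation}
Also $\|F^0\|^2=\pr(D_N=0)=\pr(D_1=0)$. We now bound $\E D_1^2$.

Write $z_{ic}$ for the entries of the matrix and $\partial_{ic}$ for the partial derivatives, and put
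$$A_{ij}=\sum_{c=1}^q(z_{ic}-\partial_{ic})\,\partial_{jc}.$$
The operator $A_{ii}$ multiplies a Hermite polynomial by its degree in row $i$. For a unit vector $u\in\R^N$, the operator $A_u=\sum_{i,j}u_iu_jA_{ij}$ is $A_{11}$ written in rotated coordinates. So the invariance of $F$ gives $\|A_uF\|^2=\E D_1^2$. Furthermore,
$$A_{12}-A_{21}=\sum_c(z_{1c}\partial_{2c}-z_{2c}\partial_{1c})$$
generates the rotations of the first two rows, and therefore $A_{12}F=A_{21}F$. For $u=(e_1\pm e_2)/\sqrt2$ we get $A_uF=\frac12(A_{11}+A_{22})F\pm A_{12}F$. Averaging the squared norm over the two signs,
\begin{equation}\label{eq:parallelogram}
\E D_1^2=\tfrac14\E(D_1+D_2)^2+\|A_{12}F\|^2.
\end{equation}
Let $h_c=\partial_{2c}F$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\|A_{12}F\|^2&=\sum_c\|h_c\|^2+\sum_{c,c'}\langle\partial_{1c'}h_c,\partial_{1c}h_{c'}\rangle\\
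&\le\sum_c\|\partial_{2c}F\|^2+\sum_{c,c'}\|\partial_{1c'}\partial_{2c}F\|^2=\E D_2+\E D_1D_2.
\end{align*}
Substituting in (\ref{eq:parallelogram}) and using (\ref{eq:exchangeable}),
$$\E D_1^2\le3\,\E D_1D_2+2\,\E D_1\le\frac{3d^2}{N^2}+\frac{2d}{N}.$$
Thus $\pr(D_1>0)\ge(\E D_1)^2/\E D_1^2\ge d/(2N+3d)$.
\end{proof}

For $1\le n<N$ define
\begin{equation}\label{eq:rho}
\rho(n,N)=\left(\frac{n+1}{N+1}\right)^{1/5}\le1-\frac{N-n}{5(N+1)}.
\end{equation}

\begin{proposition}\label{prop:Spectrum}
With $\rho=\rho(n,N)$, every square integrable $g$ satisfies
$$\|T_{n,N}\,g\|^2\le\sum_{d\ge0}\rho^{\min\{d,n\}}\|g_d\|^2.$$
\end{proposition}

\begin{proof}
Since $T_{n,N}$ preserves degrees, we may assume $g\in H_d^{(n)}$ with $d\ge1$.

First let $N=n+1$, and view $g$ as a function of the first $n$ rows of $G$. Then $F=T_{n,N}g$ is the average of $g(OG)$ over the orthogonal group. In other words, $F$ is the orthogonal projection of $g$ onto the invariant functions. Hence
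$$\|F\|^2=\langle g,F\rangle=\langle g,F^0\rangle\le\|g\|\,\|F^0\|,$$
and Lemma~\ref{lemma:Invariant} gives $\|F\|^2\le(1-\frac d{2N+3d})\|g\|^2$.

A product of independent random projections is again a random projection. So in general $T_{n,N}=T_{N-1,N}\cdots T_{n,n+1}$. Put $d'=\min\{d,n\}$. For $i>n$ we have $\frac d{2i+3d}\ge\frac{d'}{2i+3d'}\ge\frac{d'}{5i}$. Therefore
$$\|T_{n,N}\,g\|^2\le\exp\Big(-\frac{d'}5\sum_{i=n+1}^N\frac1i\Big)\|g\|^2\le\rho^{d'}\|g\|^2.\qedhere$$
\end{proof}

\begin{lemma}\label{lemma:TwoRuns}
Let $g:\R^{n\times q}\to[0,1]$ have mean $\mu$. Put $T=T_{n,N}$ and $\rho=\rho(n,N)$.
\begin{enumerate}
\item[(a)] $\|Tg\|^2\le\mu^{2/(1+\rho)}+\rho^n\mu$.
\item[(b)] If $\mu=\Phi(t)$, $0<s\le\sqrt{1-\rho}$ and $|t|s\le1$, then $\E[1-(1-Tg)^2]\ge\Phi(t+s/50)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:Spectrum}, inequality (\ref{eq:Nelson}) and $\|g\|^2\le\mu$.

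For (b), note that $\E[1-(1-Tg)^2]=\mu+(\mu-\|Tg\|^2)$. Since $N\ge n+1$, we have $\rho^n\le\exp(-\frac n{5(n+2)})\le e^{-1/15}\le15/16$. So $1-\rho^{\min\{d,n\}}\ge(1-\rho^d)/16$ for all $d$. By Proposition~\ref{prop:Spectrum},
$$\mu-\|Tg\|^2\ge(\mu-\|g\|^2)+\frac1{16}\sum_d(1-\rho^d)\|g_d\|^2\ge\frac{\mu-{\rm Stab}_\rho(g)}{16}.$$
Restrict the integral in (\ref{eq:Borell}) to $x\in[1-s^2,1]$. On this interval $1-x^2\le2(1-x)$, and
$$\frac{t^2}{1+x}=\frac{t^2}2+\frac{t^2(1-x)}{2(1+x)}\le\frac{t^2}2+\frac12.$$
The integral is therefore at least $s\varphi(t)/\sqrt{\pi e}\ge s\varphi(t)/3$. We obtain $\mu-\|Tg\|^2\ge s\varphi(t)/48$.

On the other hand, $\varphi(t+y)\le e^{|t|y}\varphi(t)\le e^{1/50}\varphi(t)$ for $0\le y\le s/50$. Hence $\Phi(t+s/50)-\Phi(t)\le e^{1/50}s\varphi(t)/50\le s\varphi(t)/48$.
\end{proof}

\subsection{The tree of projections}

\begin{proof}[Proof of Theorem~\ref{theorem:Resampling}]
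Let $L=\log(1/a)\ge1$, $C_1=6\cdot10^5$ and $C_0=2C_1$. Put
$$h=\lceil C_1L/\epsilon\rceil,\qquad m=\lfloor\epsilon n/h\rfloor,\qquad n_i=n+im\quad(0\le i\le h).$$
Then $h\le C_0L/\epsilon\le\epsilon n$, so $m\ge1$ and $m\ge\epsilon n/(2h)$. Take $N=n_h\le(1+\epsilon)n$ and $M=2^h\le a^{-C_0/\epsilon}$.

Place $Z$ at the root of a complete binary tree of depth $h$. A node which holds a matrix with $n_{i+1}$ rows passes to each child a random projection of it to $n_i$ rows. All these projections are independent. The matrices $R_1,\dots,R_M$ are the products along the paths from the root to the leaves.

Let $g_i$ be the probability that the test accepts at some leaf below a node with $n_i$ rows, as a function of the matrix at that node. Given this matrix the two subtrees are independent, so
$$g_{i+1}=1-(1-T_{n_i,n_{i+1}}\,g_i)^2.$$
The means $\E g_i=\Phi(t_i)$ are nondecreasing in $i$, and $\E g_0\ge a$.

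Suppose that $\E g_h<1-a$. Let $\tau=\sqrt{2L}$. Since $\Phi(-\tau)\le e^{-\tau^2/2}=a$, we have $-\tau\le t_i<\tau$ for all $i$. Put $s=\sqrt{\epsilon/(30h)}$, so that $\tau s\le1$. By (\ref{eq:rho}) and $n_{i+1}+1\le3n$,
$$1-\rho(n_i,n_{i+1})\ge\frac m{15n}\ge s^2.$$
Lemma~\ref{lemma:TwoRuns}(b) now gives $t_{i+1}\ge t_i+s/50$ for each $i$. Consequently
$$t_h-t_0\ge\frac{hs}{50}=\frac1{50}\sqrt{\frac{h\epsilon}{30}}\ge\sqrt{8L}=2\tau,$$
which is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{theorem:AON} and~\ref{theorem:Exact}}\label{section:AON}

Say that an algorithm has \emph{rates} $(a,b)$ if, for every fixed $S$, its output contains each $j\in S$ with probability at least $a$ and each $j\notin S$ with probability at most $b$.

To \emph{symmetrize} $\A$, relabel the first $p$ columns by a uniformly random permutation $\pi$, run $\A$, and undo the relabeling. For fixed $S$ the set $\pi(S)$ is uniform, and the law of the relabeled data depends on $\pi$ only through $\pi(S)$. Given $\pi(S)$, the index $\pi(j)$ is uniform in $\pi(S)$ if $j\in S$, and uniform in its complement otherwise. So if $\A$ outputs at most $\ell$ indices and $\E|\A\cap S|\ge ak$, its symmetrization has rates $(a,\ell/(p-k))$.

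The matrices in Theorem~\ref{theorem:Resampling} do not depend on the test. We may thus apply the theorem to all the tests ``the output contains $j$'' at once. Under its hypotheses, taking the union of the outputs on $R_1Z,\dots,R_MZ$ transforms
\begin{equation}\label{eq:rates}
\text{rates }(a,b)\quad\text{into}\quad\text{rates }(1-a,Mb).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:AON}]
Let $C=4000C_0$, $L=\log(1/a)$ and $\Lambda=\min\{n,\log(p/k)\}$, so that $\Lambda\ge CL/\epsilon^2$. After symmetrization, $\A$ has rates $(a,k/(p-k))$, and hence also rates $(a^4,k/(p-k))$.

\textbf{Step 1: a list which contains almost all of $S$.} Apply (\ref{eq:rates}) with parameters $a^4$ and $\epsilon/2$. We obtain an algorithm $\A_1$ which reads $n_1\in[n,(1+\epsilon/2)n]$ samples and has rates $(1-a^4,b)$, where
$$M\le a^{-8C_0/\epsilon}\le e^{\epsilon\Lambda/480},\qquad b=\frac{Mk}{p-k}\le2Me^{-\Lambda}\le e^{-\Lambda/2}.$$

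\textbf{Step 2: removing the false positives.} Let $N=n_1+\lfloor\epsilon n/2\rfloor\le(1+\epsilon)n$. The algorithm $\B$ reads $N$ samples, runs $\A_1$ on two independent random projections to $n_1$ rows, and outputs the intersection of the two results. It makes $2M\le a^{-C/\epsilon}\le e^{\epsilon\Lambda}\le(p/k)^\epsilon$ calls to $\A$.

Each $j\in S$ is missed with probability at most $2a^4$. To treat $j\notin S$, let $\rho=\rho(n_1,N)$. Since $N-n_1\ge\epsilon n/4$ and $N+1\le3n$, (\ref{eq:rho}) gives $\rho\le1-\epsilon/60$. Hence $2/(1+\rho)\ge1+\epsilon/120$. By Lemma~\ref{lemma:TwoRuns}(a),
$$\pr(j\in\B)\le b\left(b^{\epsilon/120}+e^{-\epsilon n/60}\right)\le2b\,e^{-\epsilon\Lambda/240}.$$
The expected number of false positives is therefore at most
$$2Mk\,e^{-\epsilon\Lambda/240}\le2k\,e^{-\epsilon\Lambda/480}\le2a^4k.$$
In total $\E|\B\,\triangle\,S|\le4a^4k\le a^2k$.
\end{proof}

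\begin{remark}
There is a simpler version for additive models, such as the sparse spiked Wigner and tensor models. There one observes $Z=\lambda v_S+G$, where $G$ is standard Gaussian and each permutation $\pi$ acts by a relabeling of coordinates which sends $v_S$ to $v_{\pi(S)}$. Replace a random projection by the map $Z\mapsto\sqrt\rho\,Z+\sqrt{1-\rho}\,G'$ with a fresh $G'$. This multiplies $\lambda^2$ by $\rho$, and its operator satisfies $\|Tg\|^2={\rm Stab}_\rho(g)$. So Lemma~\ref{lemma:TwoRuns} holds without the term $\rho^n\mu$. Taking $\rho=1-s^2$ in the tree and $\rho=1-\epsilon/60$ in Step 2 proves Theorem~\ref{theorem:AON} with $\lambda^2$ in the role of the sample size, under the condition $C\log(1/a)\le\epsilon^2\log(p/k)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theorem:Exact}]
Symmetrize $\A$, so that it succeeds with probability at least $p^{-K}$ for every $S$. Apply Theorem~\ref{theorem:Resampling} with parameters $p^{-K}$ and $\epsilon/2$ to the test ``$\A$ outputs $S$''. With probability at least $1-p^{-K}$, the set $S$ is among the $M\le p^{2C_0K/\epsilon}$ outputs. Among the outputs of size $k$, return one whose indicator $\beta$ minimizes $\|Y-X\beta\|_2$ on $m=\lfloor\epsilon n/2\rfloor\ge\epsilon n/4$ unused samples.

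Let $\beta\ne\beta^*$ be a candidate, and put $v=\beta^*-\beta$, so that $\|v\|_2^2\ge2$. If $\sigma=0$, then almost surely $\beta$ fits worse than $\beta^*$. Otherwise, on the unused samples,
$$\pr\big(\|W+Xv\|_2\le\|W\|_2\big)\le\E\,e^{-\|Xv\|_2^2/(8\sigma^2)}\le\Big(1+\frac1{2\sigma^2}\Big)^{-m/2}\le\exp\Big(-\frac{\epsilon n}{16(1+\sigma^2)}\Big).$$
The right-hand side is at most $p^{-CK/(16\epsilon)}$, which is at most $p^{-K}/M$ for $C\ge48C_0$. A union bound completes the proof.
\end{proof}

\section{One Coordinate and Detection}\label{section:One}

For Theorem~\ref{theorem:One}, the factor $M=a^{-C_0/\epsilon}$ in (\ref{eq:rates}) is too large to be used directly. We first raise the true positive rate at a cost of only about $1/a$.

\begin{proof}[Proof of Theorem~\ref{theorem:One}]
An algorithm may ignore samples, so we may assume $n\ge\log p$. After symmetrization, $\A$ has rates $(a,2/p)$ with $a=p^{\delta-1}$. Choose an integer $J_1$ such that $\rho:=J_1^{-1/5}\le\delta/(4C_0)$. Let $N=J_1(n+1)-1$, so that $\rho(n,N)=\rho$. Below, $p$ is large in terms of $\delta$.

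\textbf{Step 1.} Read $N$ samples, run $\A$ on $r=\lceil1/a\rceil$ independent random projections to $n$ rows, and take the union. An index outside $S$ is output with probability at most $2r/p\le4p^{-\delta}$.

Fix $j\in S$, and let $g$ be the probability that $\A$ outputs $j$, as a function of its input. For a lower bound we may disregard some of these outputs at random, and so assume $\E g=a$. Let $H$ be the number of runs which output $j$. Then $\E H=ra\ge1$. We have $\rho^n\le e^{-n}\le a$ and $2/(1+\rho)\ge2-2\rho$. So Lemma~\ref{lemma:TwoRuns}(a) gives
$$\E H^2\le ra+r^2\|T_{n,N}\,g\|^2\le(ra)^2\left(2+a^{-2\rho}\right)\le3p^{2\rho}(ra)^2.$$
Hence $\pr(H>0)\ge a_1:=p^{-2\rho}/3$. The new algorithm has rates $(a_1,4p^{-\delta})$.

\textbf{Step 2.} Apply (\ref{eq:rates}) with parameters $a_1$ and $\epsilon=1$. This is allowed because $C_0\log(1/a_1)\le C_0\log3+\frac\delta2\log p\le N$. With at most $2N$ samples we obtain rates
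$$\big(1-a_1,\ 4\cdot3^{C_0}p^{-\delta/2}\big).$$
Thus every index is classified wrongly with probability at most $p^{-\rho}$.

\textbf{Step 3.} Run the algorithm of Step 2 on $J_2=\lceil6/\rho\rceil$ disjoint batches of samples, and classify each index by majority. An index is now wrong with probability at most $2^{J_2}p^{-\rho J_2/2}\le p^{-2}$. So the output equals $S$ with probability at least $1-1/p$. We have used at most $4J_1J_2n$ samples and at most $p^2$ calls to $\A$.
\end{proof}

The idea for detection is to replace a random set of columns by fresh ones. On average, only the columns in $S$ affect the outcome of the test. By Bessel's inequality, few columns can have a large effect on any given data set.

\begin{proof}[Proof of Proposition~\ref{prop:Detection}]
For $\omega\in\{0,1\}^p$, let $\D_\omega\in\{0,1\}$ be the output of the test after each column of $X$ with $\omega_j=0$ is replaced by a fresh standard Gaussian column. Let the $\omega_j$ be independent Bernoulli variables with mean $u\in(0,1)$, and put $\chi_j=(\omega_j-u)/\sqrt{u(1-u)}$.

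The function $F(u)=\E\,\D_\omega$ is a polynomial in $u$. At $u=1$ the test sees the regression model, and at $u=0$ it sees pure noise. So $F(1)-F(0)=\Delta$. Differentiating the product measure gives the Margulis--Russo formula
$$F'(u)=\frac1{\sqrt{u(1-u)}}\sum_{j=1}^p\E\big[(\D_\omega-\tfrac12)\chi_j\big].$$
Given $S$, for $j\notin S$ the law of the modified data does not depend on $\omega_j$. So these indices contribute zero. Substitute $u=\sin^2\psi$ and integrate. For $\psi$ uniform on $(0,\pi/2)$ we obtain
\begin{equation}\label{eq:Russo}
\E\sum_{j\in S}(\D_\omega-\tfrac12)\chi_j=\frac\Delta\pi.
\end{equation}

The algorithm draws $\psi$. Keeping $\psi$ and the data fixed, it draws $p$ independent copies of the vector $V=(\D_\omega-\frac12)(\chi_1,\dots,\chi_p)$ and forms their average $v$. It outputs $j$ with probability $v_j^2/\|v\|_2^2$, or an arbitrary index if $v=0$.

Condition on $\psi$ and the data. The $\chi_j$ are orthonormal and $|\D_\omega-\frac12|=\frac12$. So $\|\E V\|_2^2\le1/4$ by Bessel's inequality, while $\E\|V\|_2^2=p/4$. It follows that $\E\|v\|_2^2\le1/2$.

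Let $\eta$ be the success probability, and let $v_S$ be the restriction of $v$ to $S$. Then $\eta\ge\E[\|v_S\|_2^2/\|v\|_2^2]$, with $0/0=0$. By (\ref{eq:Russo}) and two applications of the Cauchy--Schwarz inequality,
$$\frac\Delta\pi=\E\sum_{j\in S}v_j\le\sqrt k\,\E\|v_S\|_2\le\sqrt{k\,\eta\,\E\|v\|_2^2}\le\sqrt{k\eta/2}.$$
Hence $\eta\ge2\Delta^2/(\pi^2k)\ge\Delta^2/(5k)$.
\end{proof}

\section{The Information-Theoretic Limits}\label{section:IT}

We need only the following weak converse, a standard form of Fano's inequality.

\begin{lemma}\label{lemma:Fano}
Let $\sigma>0$, $\log(p/k)\ge1$ and $\gamma\in(0,1]$. If an estimator $\B$ with $N$ samples has $\E|\B\,\triangle\,S|\le\gamma k$, then $N\ge\big(1-2\gamma-\gamma\log(1/\gamma)\big)n^*$.
\end{lemma}

\begin{proof}
The matrix $X$ is independent of $S$, and each response has variance $k+\sigma^2$. So the mutual information between $S$ and the data is at most $\frac N2\log(1+k/\sigma^2)$.

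The entropy of $S$ is at least $k\log(p/k)$. Given $\B$, the set $S$ is determined by $\B\,\triangle\,S$. By subadditivity and concavity, the entropy of this set is at most $p$ times the binary entropy of $\gamma k/p$. This is at most
$$\gamma k\log\frac{ep}{\gamma k}\le\big(2\gamma+\gamma\log(1/\gamma)\big)\,k\log(p/k).$$
Subtracting and comparing with the bound on the mutual information proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:IT}]
The assumptions give $n^*/\log(p/k)\to\infty$.

(a) We may assume $n=\lfloor(1-\epsilon)n^*\rfloor$, which is at least $\log(p/k)$. Let $c=1/(4C)$, with $C$ from Theorem~\ref{theorem:AON}, and let $a=(k/p)^{c\epsilon^2}$. If $a>\epsilon/8$ the claim is trivial. So let $a\le\epsilon/8$, which implies $\log(p/k)\ge1$.

Suppose $\E|\A\cap S|\ge ak$. Theorem~\ref{theorem:AON}, with $\epsilon/2$ in place of $\epsilon$, gives an estimator with expected error at most $a^2k$. It uses $N\le(1+\epsilon/2)n\le(1-\epsilon/2)n^*$ samples. For $\gamma=a^2$ and $a\le1/16$ we have $2\gamma+\gamma\log(1/\gamma)\le a\le\epsilon/8$. So Lemma~\ref{lemma:Fano} gives $N\ge(1-\epsilon/8)n^*$, a contradiction. Thus $\E|\A\cap S|<ak$.

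(b) The claim is trivial unless $k\le p^{1-\delta}$, and in that case $n^*/\log p\to\infty$. Let $c_\delta=1/(2J(\delta))$. If the claim failed, Theorem~\ref{theorem:One} would give an estimator with at most $n^*/2$ samples and $\E|\B\,\triangle\,S|\le1$. This contradicts Lemma~\ref{lemma:Fano} with $\gamma=1/k$.

(c) We have
$$\frac{\sigma^2\log p}{n^*}\le\frac1{2\delta}\cdot\frac{\sigma^2}k\log\Big(1+\frac k{\sigma^2}\Big)\to0.$$
So part (b) applies with $\delta/2$ in place of $\delta$, and $p^{\delta/2}k/p\le p^{-\delta/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Example}]
Let $\tau^2=k+\sigma^2$. Let $X_j$ be the $j$-th column of $X$, and put $t_j=\langle X_j,Y\rangle/\|Y\|_2$. Condition on $S$ and $Y$. For $j\notin S$ the $t_j$ are standard normal, so their maximum is at most $\sqrt{2\log p}$ with probability $1-o(1)$.

The vector $(t_j)_{j\in S}$ is Gaussian, with covariance $I-\mathbf 1\mathbf 1^T/\tau^2$ and common mean $\|Y\|_2/\tau^2$. Adding one independent $N(0,\tau^{-2})$ variable to all its coordinates makes them independent, and $\tau\to\infty$. Also $\|Y\|_2=(1+o(1))\tau\sqrt n$ in probability. Hence, with probability $1-o(1)$,
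$$\max_{j\in S}t_j\ge(1-o(1))\Big(\sqrt{2+\epsilon}\,(1-\sqrt\theta)+\sqrt{2\theta}\Big)\sqrt{\log p}>\sqrt{2\log p}.\qedhere$$
\end{proof}

\section{Conclusions and Open Questions}

The all-or-nothing phenomenon was discovered through a computation about one estimator. We have shown that it follows from Gaussianity, symmetry and sparsity alone, and that for this reason it holds under computational constraints as well.

The main question left open is the location of the polynomial time threshold. For $k=p^{o(1)}$, our results reduce it to its simplest form. To beat $n_{\rm LASSO}$ by a constant factor, it is enough to find one true coordinate with probability $p^{-o(1)}$, or to tell the data from pure noise with such an advantage. In the other direction, any proof that exact recovery is hard will show that all these tasks are hard.

For $k=p^\theta$ and $k/\sigma^2$ fixed, we have determined the statistical threshold for one coordinate only up to a factor depending on $\theta$. We expect that it is asymptotic to the smaller of $n^*$ and $2(1-\sqrt\theta)^2(k+\sigma^2)\log p$.

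Our constants are large and we have not tried to optimize them. It would be useful to know the best $C_0$ in Theorem~\ref{theorem:Resampling}. It would also be interesting to find a replacement for random projections when the design has $\pm1$ entries or the response is nonlinear, as in logistic regression.

\end{document}
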